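# A Short Proof of Nestedness in the College Application Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A student may apply to $h$ of $m$ colleges, which admit her independently, and she attends the best one that accepts her. It is known that her optimal portfolios can be chosen to be nested in $h$, so that a greedy algorithm finds them. We prove this with a single exchange: among the schools she has not yet committed to, replacing the one of lowest utility with the greedy choice never hurts. The exchange is verified by conditioning on one event. It needs no product formula for the objective, no transformation of the market, and no comparison between optima of different sizes. We also recover the $O(hm)$-time algorithm and the concavity of the optimal value in $h$.

## 1 Introduction

Our subject is the following selection problem:

$$
\begin{aligned}
\text{maximize}\quad & v(\mathcal X)=\operatorname{E}\Bigl[\max\bigl(\{t_0\}\cup\{t_jZ_j: j\in\mathcal X\}\bigr)\Bigr]\\
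\text{subject to}\quad & \mathcal X\subseteq\mathcal C,\quad |\mathcal X|\le h.
\end{aligned}
\tag{1}
$$

The ground set is $\mathcal C=\{1,\dots,m\}$, the limit $h$ is an integer between $0$ and $m$, and $t_0,\dots,t_m$ are nonnegative numbers. The $Z_j$ are independent Bernoulli variables with $\Pr(Z_j=1)=f_j\in[0,1]$.

In the language of Kapur and Hong (2022), this is the *college application problem* with homogeneous costs. School $j$ admits the student when $Z_j=1$, attending it is worth $t_j$, and attending no school is worth $t_0$. Their main structural result, Theorem 3, states that there is a chain $\mathcal X_1\subset\cdots\subset\mathcal X_m$ in which each $\mathcal X_h$ solves (1) for the limit $h$. A student can therefore rank her applications before she knows how many she can afford. This paper gives a simpler proof of that theorem.

### 1.1 Methodological orientation

The theorem has been found in several fields. Stadje (1995) showed that a greedy algorithm optimally selects jobs for a machine subject to failure, a model whose equivalence with college application is explained by Agnetis et al. (2025). Chade and Smith (2006) proved greedy optimality for *downward-recursive* payoffs, with college application as their leading example.

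Three later proofs indicate the work that has been involved. Aggarwal et al. (2008, Theorem 3), in a model of advertisement placement, first prove a sorting rule and a dominance rule. They then argue by induction, cutting optima of consecutive sizes into blocks and comparing the blocks. Kleinberg and Raghu (2015, Theorem 4.3), in a model of team selection, prepare their proof with two exchange lemmas. Kapur and Hong use induction on $h$, with two cases according to whether the best school in the larger optimum belongs to the smaller one. In the harder case, they eliminate that school, transform the remaining utilities, and apply the inductive hypothesis to the new market.

We follow the standard pattern for greedy algorithms, moving an optimal solution toward the greedy one by one swap at a time. The idea of swapping out the lowest-ranked item has precedents. The closest is Kapur and Hong's base case, which is essentially our Lemma 1 with $\mathcal S=\varnothing$ and $|\mathcal X|=2$. Agnetis et al. (2025, Lemma 1) also replace the last job of a schedule, in the special case of equal expected rewards and unequal costs.

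Our observation is that this swap proves the whole theorem, provided that "lowest" is taken among the schools the greedy algorithm has not yet chosen. The schools already chosen then act only as a random outside option, whose distribution never has to be computed. We have not seen this argument elsewhere, although our line-by-line comparison covers only the proofs of Aggarwal et al. and of Kapur and Hong.

### 1.2 Structure of this paper

Section 2 fixes notation. Section 3.1 contains the entire proof of nestedness. The rest of Section 3 gives a converse, the fast algorithm, diminishing returns, and an example. Section 4 concludes. None of the proofs relies on a cited result.

## 2 Notation and preliminary results

A *portfolio* is a subset of $\mathcal C$. Portfolios are written in script, and the matching italic letter denotes the random utility obtained, including the outside option. Thus

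$$
X=\max\bigl(\{t_0\}\cup\{t_jZ_j:j\in\mathcal X\}\bigr),\qquad v(\mathcal X)=\operatorname{E}[X],
$$

and $S$ and $Y$ correspond in the same way to $\mathcal S$ and $\mathcal Y$. The utilities need not be sorted or distinct.

Write $a^+=\max\{a,0\}$. Since $\max\{a,b\}-b=(a-b)^+$, the *gain* from adding school $i$ to $\mathcal S$ is

$$
\Delta_i(\mathcal S):=v(\mathcal S\cup\{i\})-v(\mathcal S)=\operatorname{E}\bigl[(t_iZ_i-S)^+\bigr].
\tag{2}
$$

Gains are nonnegative, so (1) has an optimal solution with exactly $h$ schools. We call such a solution an *optimal $h$-portfolio*.

**Definition 1** (Greedy sequence). A *greedy choice* for $\mathcal S\subsetneq\mathcal C$ is a school $k\notin\mathcal S$ that maximizes $\Delta_k(\mathcal S)$. A *greedy sequence* is a chain $\varnothing=\mathcal X_0\subset\mathcal X_1\subset\cdots\subset\mathcal X_m$ in which each term arises from the previous one by adding a greedy choice. Ties may be broken arbitrarily.

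## 3 Homogeneous application costs

### 3.1 The nestedness property

Suppose the student is committed to $\mathcal S$ and plans some further applications. The least attractive of these helps her only if all the others fail. In that event, the greedy choice helps at least as much on average.

**Lemma 1** (Exchange). *Let $\mathcal S\subsetneq\mathcal X$, and let $k\notin\mathcal X$ be a greedy choice for $\mathcal S$. If $j$ minimizes $t_j$ over $\mathcal X\setminus\mathcal S$, then replacing $j$ by $k$ does not decrease the value of $\mathcal X$.*

*Proof.* Put $\mathcal Y=\mathcal X\setminus\{j\}$, and let $R$ be the event that $Z_i=0$ for all $i\in\mathcal Y\setminus\mathcal S$. This event is independent of $(S,Z_j,Z_k)$. On $R$ we have $Y=S$. Off $R$ we have $Y\ge t_j$, by the choice of $j$.

Now split the expectations (2) for $\Delta_j(\mathcal Y)$ and $\Delta_k(\mathcal Y)$ over $R$ and its complement. The complement contributes zero for $j$ and a nonnegative amount for $k$. Since $k$ is a greedy choice for $\mathcal S$,

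$$
\Delta_j(\mathcal Y)\;=\;\Pr(R)\,\Delta_j(\mathcal S)\;\le\;\Pr(R)\,\Delta_k(\mathcal S)\;\le\;\Delta_k(\mathcal Y).
\tag{3}
$$

Adding $v(\mathcal Y)$ to both ends gives $v(\mathcal X)\le v(\mathcal Y\cup\{k\})$. ∎

**Theorem 1** (Nestedness). *In every greedy sequence $\mathcal X_0\subset\cdots\subset\mathcal X_m$, each $\mathcal X_h$ solves (1) for the limit $h$.*

*Proof.* Fix $h$, and take the largest $n\le h$ such that some optimal $h$-portfolio $\mathcal X$ contains $\mathcal X_n$. Suppose $n<h$, and write $\mathcal X_{n+1}=\mathcal X_n\cup\{k\}$. By maximality, $k\notin\mathcal X$. Lemma 1 with $\mathcal S=\mathcal X_n$ then gives an optimal $h$-portfolio containing $\mathcal X_{n+1}$, a contradiction. Hence $n=h$ and $\mathcal X=\mathcal X_h$. ∎

Since greedy sequences exist, this proves Kapur and Hong's Theorem 3.

### 3.2 Every optimum is greedy

When there are ties, one may ask whether *every* optimal $h$-portfolio lies on a chain of optima. The equality case of (3) shows that it does. This supplement is not used later.

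**Proposition 1** (Converse of Theorem 1). *Every optimal $h$-portfolio $\mathcal X$ belongs to a greedy sequence. In particular, it contains an optimal portfolio of each smaller size and is contained in one of each larger size.*

*Proof.* It suffices to show that for each $\mathcal S\subsetneq\mathcal X$, some greedy choice for $\mathcal S$ lies in $\mathcal X$. Take a greedy choice $k$, suppose $k\notin\mathcal X$, and define $j$, $\mathcal Y$ and $R$ as in Lemma 1. Because $\mathcal X$ is optimal, equality holds throughout (3). If $\Pr(R)>0$, then $j$ is a greedy choice.

If $\Pr(R)=0$, then $\Delta_k(\mathcal Y)=0$, so $t_kZ_k\le Y$ almost surely. Let

$$
y=\max\bigl(\{t_0\}\cup\{t_i:i\in\mathcal Y,\ f_i=1\}\bigr).
$$

The event $Y=y$ has positive probability and is independent of $Z_k$, so $t_kZ_k\le y$ almost surely. If $y=t_i$ for some $i\in\mathcal Y\setminus\mathcal S$ with $f_i=1$, then (2) gives $\Delta_i(\mathcal S)\ge\Delta_k(\mathcal S)$, and $i$ is a greedy choice. Otherwise $y\le S$ almost surely. Then $\Delta_k(\mathcal S)=0$, and $j$ is a greedy choice. ∎

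### 3.3 Polynomial-time solution

To compute a greedy sequence quickly, define the *residual utility* $\bar t_i(\mathcal S)=\operatorname{E}[(t_i-S)^+]$. For $i\notin\mathcal S$, independence and $S\ge0$ turn (2) into

$$
\Delta_i(\mathcal S)=f_i\,\bar t_i(\mathcal S).
\tag{4}
$$

Each residual utility can be updated in constant time. The update rule and the resulting algorithm are Kapur and Hong's, and they credit the rule to Yim Seho. Here it is needed only for speed.

**Lemma 2** (Updating residual utilities). *For distinct $i,k\notin\mathcal S$,*

$$
\bar t_i(\mathcal S\cup\{k\})=\bar t_i(\mathcal S)-f_k\min\{\bar t_i(\mathcal S),\bar t_k(\mathcal S)\}.
$$

*Proof.* Put $A=(t_i-S)^+$ and $B=(t_k-S)^+$. Adding $k$ raises the student's utility from $S$ to $S+Z_kB$, and

$$
(t_i-S-Z_kB)^+=A-Z_k\min\{A,B\}.
$$

Either $A\le B$ always or $B\le A$ always, according to the order of $t_i$ and $t_k$. Hence $\operatorname{E}[\min\{A,B\}]=\min\{\operatorname{E}[A],\operatorname{E}[B]\}$. Since $Z_k$ is independent of $(A,B)$, taking expectations gives the claim. ∎

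**Algorithm 1** (Greedy portfolio).

1. Set $\mathcal S\leftarrow\varnothing$, and set $\bar t_i\leftarrow(t_i-t_0)^+$ for all $i\in\mathcal C$.
2. Repeat $h$ times:
   - Choose $k\notin\mathcal S$ maximizing $f_k\bar t_k$, and add it to $\mathcal S$.
   - For each $i\notin\mathcal S$, set $\bar t_i\leftarrow\bar t_i-f_k\min\{\bar t_i,\bar t_k\}$.
3. Return $\mathcal S$.

**Theorem 2** (Validity of Algorithm 1). *For $h\ge1$, Algorithm 1 solves (1) using $O(hm)$ arithmetic operations and comparisons.*

*Proof.* By Lemma 2, the stored values for $i\notin\mathcal S$ equal $\bar t_i(\mathcal S)$ at the start of each iteration. By (4), each school added is a greedy choice, so the output is optimal by Theorem 1. The initialization and each iteration take $O(m)$ operations. ∎

### 3.4 Diminishing returns to application

Kapur and Hong's Theorem 5 follows from nestedness in the same way as in their paper.

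**Theorem 3** (Concavity in the limit). *The optimal value of (1) is a concave function of the integer $h$.*

*Proof.* Take a greedy sequence, let $1\le h<m$, and write $\mathcal X_{h+1}=\mathcal X_h\cup\{k\}$. Then

$$
v(\mathcal X_{h+1})-v(\mathcal X_h)=\Delta_k(\mathcal X_h)\le\Delta_k(\mathcal X_{h-1})\le v(\mathcal X_h)-v(\mathcal X_{h-1}).
$$

The first inequality follows from (2) and $X_h\ge X_{h-1}$, and the second from the greedy rule. By Theorem 1, these portfolios attain the optimal values. ∎

### 3.5 A small example

Let $t_0=0$ and consider the four schools below. The greedy choice in each column of gains is in bold.

| $i$ | $t_i$ | $f_i$ | $\Delta_i(\varnothing)$ | $\Delta_i(\{3\})$ | $\Delta_i(\{2,3\})$ |
|---|---|---|---|---|---|
| 1 | 10 | 0.80 | 8 | 4 | 1 |
| 2 | 12 | 0.75 | 9 | **4.5** | – |
| 3 | 20 | 0.50 | **10** | – | – |
| 4 | 40 | 0.10 | 4 | 3 | **2.55** |

Apply Lemma 1 to $\mathcal S=\{3\}$ and $\mathcal X=\{1,3,4\}$, which has value $16.6$. Here $k=2$, $j=1$ and $\Pr(R)=0.9$, so (3) reads

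$$
3.6=0.9\cdot4\le0.9\cdot4.5\le4.05.
$$

The exchange yields the optimal $3$-portfolio $\{2,3,4\}$, of value $17.05$.

It matters that the departing school is chosen by its *utility*. School 4 has the smallest *gain* over $\mathcal S$, but replacing it with school 2 would lower the value to $v(\{1,2,3\})=15.5$.

## 4 Conclusion and ideas for future research

Nestedness follows from the single line (3). The schools in $\mathcal Y\setminus\mathcal S$ multiply the gain of the least attractive school by exactly $\Pr(R)$, while they leave any outside school at least that fraction of its gain.

The argument uses nothing about the distribution of $S$. Lemma 1 and Theorem 1 therefore hold with the same proofs when $t_0$ is any nonnegative integrable random variable independent of $(Z_1,\dots,Z_m)$. Independence between schools is used only to factor out $\Pr(R)$, and it would be interesting to know which models of correlated admissions preserve the comparison between the two ends of (3).

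With unequal application fees, the exchange may violate the budget and nestedness can fail. Kapur and Hong's hardness and approximation results for that setting are separate from the theorem treated here.
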